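# A SHORT PROOF OF STRONG CONVERGENCE FOR THE RELAXED HYBRID-EXTRAGRADIENT METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Ceng and Chou [*Taiwanese J. Math.*, 17(3) (2013), 911-936] proved strong convergence of a relaxed hybrid-extragradient method for three simultaneous problems: constrained minimization of a convex function with Lipschitz gradient, a variational inclusion for an inverse strongly monotone and a maximal monotone mapping, and the fixed point problem for a strict pseudocontraction. They assume that a common solution exists and that the parameters lie in suitable ranges. We give a short, self-contained proof of their theorem under the same hypotheses, with no use of weak convergence or subsequences. One elementary inequality for the asymptotic center of the iterates is tested four times. Three tests show that the center solves the three problems. The fourth, at the starting point, gives convergence in norm.

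2010 *Mathematics Subject Classification*: 47H09, 47J25, 49J40, 65K05.

*Key words and phrases*: Asymptotic center, Hybrid method, Extragradient method, Variational inclusion, Strict pseudocontraction, Strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Three problems are posed on $C$.

The first is to minimize a convex, Fréchet differentiable function $f:C\to\mathbf R$ which satisfies, for some $L>0$,
$$\|\nabla f(u)-\nabla f(v)\|\le L\|u-v\|,\quad\forall u,v\in C.\tag{1.1}$$
We write $\Omega$ for the set of minimizers.

The second is the inclusion $0\in\Phi u+Mu$, whose solutions form the set $\mathrm{VI}(C,\Phi,M)$. Here $\Phi:C\to H$ is $\alpha$-inverse strongly monotone for some $\alpha>0$:
$$\langle\Phi u-\Phi v,u-v\rangle\ge\alpha\|\Phi u-\Phi v\|^2,\quad\forall u,v\in C.\tag{1.2}$$
The set-valued mapping $M$ has domain $C$ and is maximal monotone. As in [5, Section 2], this means that $\langle m-m',p-p'\rangle\ge0$ whenever $m\in Mp$ and $m'\in Mp'$, and that $I+\mu M$ has range $H$ for all $\mu>0$.

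The third is to find a point of the fixed point set $F(S)$ of a $\kappa$-strict pseudocontraction $S:C\to C$, where $0\le\kappa<1$:
$$\|Su-Sv\|^2\le\|u-v\|^2+\kappa\|(u-Su)-(v-Sv)\|^2,\quad\forall u,v\in C.\tag{1.3}$$

In 1968, Haugazeau [9] obtained convergence in norm by repeatedly projecting the starting point onto the intersection of two half-spaces. In 2003, Nakajo and Takahashi [13] gave a hybrid method of this kind for nonexpansive mappings. In 2006, Nadezhkina and Takahashi [12] joined it to the extragradient method of Korpelevich [11]. In 2013, Ceng and Chou [5] treated the three problems above by the following scheme, started at $x_0=x\in C$:
$$\begin{cases}
y_n=P_C(x_n-\lambda_n\nabla f(x_n)),\\
t_n=P_C(x_n-\lambda_n\nabla f(y_n)),\\
s_n=J_{M,\mu_n}(t_n-\mu_n\Phi t_n),\\
z_n=(1-\alpha_n-\hat\alpha_n)x_n+\alpha_ns_n+\hat\alpha_nSs_n,\\
C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\
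x_{n+1}=P_{C_n\cap Q_n}x.
\end{cases}\tag{1.4}$$
Here $J_{M,\mu}=(I+\mu M)^{-1}$, and $P_Kv$ denotes the unique point of $K$ nearest to $v$. Their main result is restated below as Theorem 3.1.

The most economical general approach to such results that we know is the weak-to-strong principle of Bauschke and Combettes [2]; see also Chancelier [6] and Combettes [7, Section 4.3]. It reduces strong convergence to showing that every weak cluster point is a solution. That property is then obtained from demiclosedness, for which Cegielski, Reich and Zalas [4] give rules covering products and convex combinations of operators. The proof in [5] also passes through weak cluster points. Bauschke, Chen and Wang [1] avoid demiclosedness for a different algorithm, which projects onto nested sets. The sets $C_n\cap Q_n$ need not be nested.

In this paper we prove the theorem of Ceng and Chou by working with a single point, the asymptotic center $w$ of the whole sequence $\{x_n\}$. With $\varphi(v)=\limsup_n\|x_n-v\|^2$, this point satisfies
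$$\varphi(w)+\|v-w\|^2\le\varphi(v),\quad\forall v\in C.$$
Three choices of $v$ show that $w$ is a common solution. The iterates are never farther from $x$ than any common solution is, so the choice $v=x$ then forces $\varphi(w)=0$.

Asymptotic centers, and their use to produce fixed points, are due to Edelstein [8]. They also provide the usual substitute for weak convergence in geodesic spaces, where hybrid methods have been studied as well; see, e.g., [10]. Our contribution is the observation that the inequality above both identifies the limit of (1.4) and yields convergence in norm. We have not seen the test at $v=x$ used for this purpose elsewhere.

## 2. Preliminaries

For $p,q\in H$ and $\theta\in[0,1]$, expanding the squares gives
$$\|(1-\theta)p+\theta q\|^2=(1-\theta)\|p\|^2+\theta\|q\|^2-\theta(1-\theta)\|p-q\|^2.\tag{2.1}$$
If $K\subset H$ is nonempty, closed and convex, then $p=P_K(v-h)$ is the point of $K$ characterized by $\langle v-h-p,z-p\rangle\le0$ for all $z\in K$. Equivalently,
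$$\|p-v\|^2+\|p-z\|^2\le\|v-z\|^2+2\langle h,z-p\rangle,\quad\forall z\in K.\tag{2.2}$$

The next two lemmas are classical, and we prove both. The first constructs the asymptotic center (cf. [8]).

**Lemma 2.1.** *For a bounded sequence $\{x_n\}$ in $H$, put $\varphi(v)=\limsup_n\|x_n-v\|^2$. There is a point $w\in C$ such that*
$$\varphi(w)+\|v-w\|^2\le\varphi(v),\quad\forall v\in C.\tag{2.3}$$

*Proof.* Let $m=\inf_C\varphi$. For $p,q\in C$ and $0<\theta<1$, we have $m\le\varphi((1-\theta)p+\theta q)$, so (2.1) gives
$$\theta(1-\theta)\|p-q\|^2\le(1-\theta)(\varphi(p)-m)+\theta(\varphi(q)-m).$$
With $\theta=\frac12$, this shows that a minimizing sequence is Cauchy. Its limit $w\in C$ satisfies $\varphi(w)=m$, because $\sqrt\varphi$ is $1$-Lipschitz. Now take $p=w$ and $q=v$, divide by $\theta$, and let $\theta\to0$. ∎

The second lemma rests on the resolvent identity (cf. [3]).

**Lemma 2.2.** *For $\mu>0$, the mapping $T_\mu=J_{M,\mu}(I-\mu\Phi)$ sends $C$ into $C$, and $F(T_\mu)=\mathrm{VI}(C,\Phi,M)$. If $0<\nu\le\mu\le2\alpha$, then*
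$$\|T_\mu t-T_\nu v\|\le\|t-v\|+(1-\nu/\mu)\|T_\mu t-t\|,\quad\forall t,v\in C.\tag{2.4}$$

*Proof.* Monotonicity gives $\|p-p'\|\le\|(p+\mu m)-(p'+\mu m')\|$ for $m\in Mp$ and $m'\in Mp'$. So $J_{M,\mu}:H\to C$ is single-valued and nonexpansive. The equation $s=T_\mu t$ means that $(t-s)/\mu-\Phi t\in Ms$. Taking $s=t$ identifies $F(T_\mu)$. Multiplying the same inclusion by $\nu$ and adding $s$ gives
$$s=J_{M,\nu}\big(t-\nu\Phi t+(1-\nu/\mu)(s-t)\big).$$
This implies (2.4), since $J_{M,\nu}$ is nonexpansive and, by (1.2),
$$\|(t-\nu\Phi t)-(v-\nu\Phi v)\|^2\le\|t-v\|^2-\nu(2\alpha-\nu)\|\Phi t-\Phi v\|^2\le\|t-v\|^2.\qquad∎$$

## 3. Strong Convergence Theorem

We now state and prove the result of Ceng and Chou.

**Theorem 3.1** ([5, Theorem 3.1]). *Suppose that $f,\Phi,M,S$ are as in Section 1 and that*
$$Z:=F(S)\cap\Omega\cap\mathrm{VI}(C,\Phi,M)\ne\emptyset.$$
*Suppose also that there are constants $a,b,\epsilon,c,\hat c$ such that, for all $n\ge0$,*

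(i) $0<a\le\lambda_n\le b<1/L$;

(ii) $0<\epsilon\le\mu_n\le2\alpha$;

(iii) $\alpha_n+\hat\alpha_n\le1$;

(iv) $\alpha_n\ge c>\kappa$ *and* $\hat\alpha_n\ge\hat c>0$.

*Then, for any $x_0=x\in C$, the scheme (1.4) is well defined, and each of $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ tends in norm to $P_Zx$.*

*Proof.* Put $f_*=\min_Cf$, $\beta_n=\alpha_n+\hat\alpha_n$ and $\theta_n=\hat\alpha_n/\beta_n$. Then
$$z_n=(1-\beta_n)x_n+\beta_nr_n,\quad\text{where } r_n=(1-\theta_n)s_n+\theta_nSs_n.$$
By (iii) and (iv), we have $c\le\beta_n\le1$, $\theta_n\ge\hat c$ and $1-\theta_n\ge c$. The argument has four steps.

**Step 1.** We show that, whenever $x_n\in C$ is defined,
$$\|z_n-u\|^2+c\delta e_n\le\|x_n-u\|^2,\quad\forall u\in Z,\tag{3.1}$$
where $\delta=\min\{1-bL,\ 2a,\ \hat c(c-\kappa)\}>0$ and
$$e_n=\|x_n-y_n\|^2+\|y_n-t_n\|^2+(f(y_n)-f_*)+\|s_n-Ss_n\|^2.$$

Add the two instances of (2.2) with $v=x_n$ and $(p,z)=(t_n,u)$, $(y_n,t_n)$. The term $\|x_n-t_n\|^2$ cancels. Using the convexity of $f$, (1.1) and (i), we get
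$$\begin{aligned}
&\|t_n-u\|^2+\|x_n-y_n\|^2+\|y_n-t_n\|^2\\
&\quad\le\|x_n-u\|^2+2\lambda_n\langle\nabla f(y_n),u-y_n\rangle+2\lambda_n\langle\nabla f(x_n)-\nabla f(y_n),t_n-y_n\rangle\\
&\quad\le\|x_n-u\|^2-2a(f(y_n)-f_*)+bL\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big).
\end{aligned}$$
Next, (2.4) with $\nu=\mu=\mu_n$ gives $\|s_n-u\|\le\|t_n-u\|$. Hence, by (2.1) and (1.3),
$$\begin{aligned}
\|r_n-u\|^2&\le\|s_n-u\|^2-\theta_n(1-\theta_n-\kappa)\|s_n-Ss_n\|^2\\
&\le\|t_n-u\|^2-\hat c(c-\kappa)\|s_n-Ss_n\|^2.
\end{aligned}$$
Together these estimates give $\|r_n-u\|^2\le\|x_n-u\|^2-\delta e_n$. Since $\|\cdot\|^2$ is convex and $\beta_n\ge c$, (3.1) follows.

**Step 2.** We show that $\{x_n\}$ is well defined and bounded, that $f(y_n)\to f_*$, and that
$$y_n-x_n,\quad z_n-x_n,\quad t_n-x_n,\quad s_n-x_n,\quad Ss_n-x_n\quad\text{all tend to }0.\tag{3.2}$$

Each of $C_n$ and $Q_n$ is cut from $C$ by a continuous affine inequality, so it is closed and convex. We have $Z\subset Q_0=C$. If $Z\subset Q_n$, then $Z\subset C_n\cap Q_n$ by (3.1). So $x_{n+1}$ exists, and the characterization of the projection gives $C_n\cap Q_n\subset Q_{n+1}$. By induction, $x_n$ is defined and $Z\subset Q_n$ for all $n$.

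The inequality defining $Q_n$ can be written as
$$\|x_n-x\|^2+\|x_n-z\|^2\le\|x-z\|^2,\quad\forall z\in Q_n.\tag{3.3}$$
Taking $z=u\in Z$ shows that $\{x_n\}$ is bounded. Taking $z=x_{n+1}$ and telescoping then gives $\sum_n\|x_n-x_{n+1}\|^2<\infty$. Since $x_{n+1}\in C_n$, we obtain $\|x_n-z_n\|\le2\|x_n-x_{n+1}\|\to0$. By (3.1),
$$c\delta e_n\le\|x_n-u\|^2-\|z_n-u\|^2\le2\|x_n-u\|\,\|x_n-z_n\|\to0.$$
So each of the four nonnegative terms of $e_n$ tends to $0$. The remaining assertions follow from
$$\|s_n-x_n\|\le\|s_n-r_n\|+\|r_n-x_n\|\le\|s_n-Ss_n\|+c^{-1}\|z_n-x_n\|\to0.$$

**Step 3.** Let $\varphi$ and $w$ be given by Lemma 2.1. We show that $w\in Z$. By (3.2), $\varphi$ is unchanged if $x_n$ is replaced by $y_n$, $t_n$, $s_n$ or $Ss_n$.

(a) Take $v=Sw$. Applying (1.3) to $s_n$ and $w$ gives $\varphi(v)\le\varphi(w)+\kappa\|v-w\|^2$. Since $\kappa<1$, (2.3) forces $v=w$. Thus $w\in F(S)$.

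(b) Take $v=T_\epsilon w$. By (2.4), $\|s_n-v\|\le\|t_n-w\|+\|s_n-t_n\|$. So $\varphi(v)\le\varphi(w)$, and (2.3) forces $v=w$. Thus $w\in\mathrm{VI}(C,\Phi,M)$.

(c) Take $v=P_Kw$, where $K=\{z\in C:f(z)\le f_*+\eta\}$ and $\eta>0$. This closed convex set contains $y_n$ for large $n$, and then $\|y_n-v\|\le\|y_n-w\|$ by (2.2) with $h=0$. So $\varphi(v)\le\varphi(w)$, and (2.3) forces $w=v\in K$. As $\eta$ is arbitrary, $w\in\Omega$.

**Step 4.** We show that $x_n\to w=P_Zx$.

Since $w\in Z\subset Q_n$, (3.3) gives $\|x_n-x\|\le\|x-w\|$ for all $n$. Taking $v=x$ in (2.3), we find
$$\varphi(w)+\|x-w\|^2\le\varphi(x)\le\|x-w\|^2.$$
Hence $\varphi(w)=0$, that is, $x_n\to w$. By (3.2), also $y_n\to w$ and $z_n\to w$. Finally, letting $n\to\infty$ in (3.3) gives $\|w-x\|^2+\|w-u\|^2\le\|x-u\|^2$ for all $u\in Z$. So $w$ is the unique point of $Z$ nearest to $x$. ∎

**Remark 3.1.** The proof compares with earlier arguments as follows.

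(i) The route through weak cluster points [2, 5, 6] uses weak sequential compactness, a weak closure argument for each problem, convexity of the solution set, and a passage from weak to strong convergence. Here Lemma 2.1 and the four tests replace all of these. The lemma itself needs only (2.1) and the completeness of $H$.

(ii) The proof in [5] also invokes the maximality of $\nabla f+N_C$, where $N_C$ is the normal cone mapping, the maximality of $\Phi+M$, and the demiclosedness principle for strict pseudocontractions. None of these results is needed here. Maximality of $M$ serves only to make its resolvents everywhere defined.

(iii) Steps 1 and 2 are condensed forms of the standard extragradient and hybrid computations [2, 5, 11, 12, 13]. The main estimate, carried out twice in [5], is done once. As in Nemirovski's analysis [14], we keep the term $\langle\nabla f(y_n),u-y_n\rangle$. It gives $f(y_n)\to f_*$ directly, so the minimization problem need not be rewritten as a variational inequality.

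## 4. Applications

The applications in [5, Section 4] specialize the data of Theorem 3.1. We record the one concerning two strict pseudocontractions. We take $M=N_C$ where [5] takes $M=0$, because the zero mapping with domain $C$ is maximal monotone only when $C=H$.

**Theorem 4.1** ([5, Theorem 4.5]). *Suppose that $f$ and $S$ are as in Section 1, that $\Gamma:C\to C$ is a $\gamma$-strict pseudocontraction, and that $F(S)\cap F(\Gamma)\cap\Omega\neq\emptyset$. Assume (i)-(iv) with $2\alpha=1-\gamma$, and replace the third line of (1.4) by $s_n=(1-\mu_n)t_n+\mu_n\Gamma t_n$. Then, for any $x_0=x\in C$, each of $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ tends in norm to $P_{F(S)\cap F(\Gamma)\cap\Omega}x$.*

*Proof.* Expanding (1.3) for $\Gamma$ shows that $\Phi=I-\Gamma$ satisfies (1.2) with $\alpha=(1-\gamma)/2$. For $p\in C$, let
$$Mp=N_Cp=\{m\in H:\langle m,z-p\rangle\le0,\ \forall z\in C\}.$$
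This mapping is monotone, and $J_{M,\mu}=P_C$ on all of $H$ by the characterization of the projection. So $M$ is maximal monotone with domain $C$. For $0<\mu\le1-\gamma$, convexity of $C$ gives $T_\mu=(1-\mu)I+\mu\Gamma$. Hence $\mathrm{VI}(C,\Phi,M)=F(T_\mu)=F(\Gamma)$, and Theorem 3.1 applies. ∎
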